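# On the consistency of the layered nearest neighbour estimate: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent copies of a pair $(\mathbf X,Y)$ in $\mathbb R^d\times\mathbb R$. The layered nearest neighbour (LNN) estimate $r_n(\mathbf x)$ of $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$ averages those $Y_i$ for which $\mathbf X_i$ is the only observation in the box with opposite corners $\mathbf x$ and $\mathbf X_i$. A theorem of Biau and Devroye states that $\mathbb E|r_n(\mathbf x)-r(\mathbf x)|^p\to0$ for all $p\ge1$ and almost all $\mathbf x$, provided that $\mathbf X$ has a density, $Y$ is bounded and $r$ is almost everywhere continuous. We give a short proof, based on first moment bounds and two textbook facts about functions of one variable. It also closes a gap in the original argument when $d\ge3$.

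## 1 Introduction

Let $\mathbf X,\mathbf X_1,\dots,\mathbf X_n$ be independent random vectors in $\mathbb R^d$, $d\ge2$, whose common law $\mu$ has a density $f$ with respect to the Lebesgue measure $\lambda$. Write $\mathcal R(\mathbf x,\mathbf y)$ for the closed axis-parallel box with opposite corners $\mathbf x$ and $\mathbf y$. We call $\mathbf X_i$ a *layered nearest neighbour* (LNN) of $\mathbf x$ when it is the only observation in $\mathcal R(\mathbf x,\mathbf X_i)$. The LNN of $\mathbf x$ form a set $\mathcal L_n(\mathbf x)$, whose size $L_n(\mathbf x)$ is almost surely at least one.

In each orthant around $\mathbf x$, the LNN are the minimal points for the coordinatewise order. For uniform samples, the study of such points goes back to Barndorff-Nielsen and Sobel [2], and their number is of order $(\log n)^{d-1}$ (see also Bai et al. [1]). Lin and Jeon [7] obtained this order for $\mathbb EL_n(\mathbf x)$ when $f$ is bounded away from zero and infinity on a cube, and related the LNN to random forests.

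Suppose now that $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ are independent copies of $(\mathbf X,Y)$. The LNN estimate of the regression function $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$, which originates in Devroye et al. [5, Problem 11.6], is
$$
r_n(\mathbf x)=\frac1{L_n(\mathbf x)}\sum_{i=1}^nY_i\,\mathbf 1_{[\mathbf X_i\in\mathcal L_n(\mathbf x)]}.
$$
The main theorem of Biau and Devroye [3], restated below as Theorem 3.1, gives the pointwise $L_p$-consistency of $r_n$ with no condition on $f$. We know of no other treatment in this generality. Shi et al. [11] prove Gaussian approximations and a bias bound for related estimates built on Poisson samples. They assume that $f$ is almost everywhere continuous and, for the bias, that $f$ and $r$ are Hölder continuous at the target point.

Consistency requires that the LNN be numerous and that most of them be close to $\mathbf x$. In [3], the first property comes from an optimal coupling with a locally uniform sample, together with known estimates of the mean and variance of the number of maxima in a cube. The second comes from an analysis of extreme observations in each orthant, which is meant to show that the number of distant LNN is bounded in probability. That bound fails for $d\ge3$, as explained at the end of section 2.

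We compare two powers of $\log n$ instead. For every $\eta>0$, a union bound over an explicit family of boxes produces at least $(\log n)^{d-1-\eta}$ LNN, while the expected number of distant LNN is $\mathcal O((\log n)^{d-2+\eta})$. This removes the coupling, the theory of maxima and the analysis of extreme observations. The only results we import are Lebesgue's differentiation theorem and the Hardy–Littlewood maximal inequality, both on the real line.

Section 2 establishes the two counts, and section 3 deduces consistency. Two lemmas on densities are proved in section 4.

## 2 Some counting properties of the LNN

Applying $u\mapsto1/(1+e^{-u})$ to every coordinate preserves the LNN, neighbourhoods, null sets and the existence of a density. As noted in [3], we may therefore assume that $\mathbf X$ takes its values in $(0,1)^d$, and we do so in all the proofs.

For $\varepsilon>0$, let $F_{n,\varepsilon}(\mathbf x)$ be the number of LNN $\mathbf X_i$ of $\mathbf x$ with $\|\mathbf X_i-\mathbf x\|_\infty>\varepsilon$. The two counts are as follows.

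**Theorem 2.1** *Let $b<d-1$. For $\mu$-almost all $\mathbf x$,*
$$
\mathbb P\big(L_n(\mathbf x)<(\log n)^b\big)\to0\quad\text{as }n\to\infty.
$$

**Theorem 2.2** *Let $a>d-2$. For $\mu$-almost all $\mathbf x$ and every $\varepsilon>0$,*
$$
\mathbb EF_{n,\varepsilon}(\mathbf x)=\mathcal O\big((\log n)^a\big)\quad\text{as }n\to\infty.
$$

For a vector $\mathbf z$ of any dimension, put $\Pi(\mathbf z)=\prod_j|z_j|$. Thus $\mathcal R(\mathbf x,\mathbf y)$ has volume $\Pi(\mathbf y-\mathbf x)$. The density enters through one lower bound and one upper bound.

**Lemma 2.1** *For $\mu$-almost all $\mathbf x$, there is $c=c(\mathbf x)>0$ such that*
$$
\mu(\mathcal R(\mathbf x,\mathbf y))\ge c\,\Pi(\mathbf y-\mathbf x)\quad\text{for all }\mathbf y\in[0,1]^d.
$$

**Lemma 2.2** *Let $m\ge1$ and $a>m-1$, and let $\mathbf Z$ be a random vector in $[0,1]^m$ with a density. For Lebesgue-almost all $\mathbf x\in[0,1]^m$, there is $C=C(\mathbf x)<\infty$ such that*
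$$
\mathbb P\big(\Pi(\mathbf Z-\mathbf x)\le t\big)\le C\,t\log^a(2+1/t)\quad\text{for all }t>0.
$$

**Proof of Theorem 2.1** We construct many boxes with a corner at $\mathbf x$, large enough to be occupied, but so different in shape that no two share an observation.

Fix $\mathbf x\in(0,1)^d$ at which Lemma 2.1 holds, and at which Lemma 2.2 holds with $\mathbf Z=\mathbf X$ and $m=a=d$. Choose $\theta\in(0,1)$ with $\theta(d-1)>b$, and set
$$
v=\frac{\log n}{n},\qquad \ell=\lceil(\log n)^\theta\rceil,\qquad \rho=v^{1/\ell}.
$$
Since $\log(1/\rho)\sim(\log n)^{1-\theta}$, the number $\rho$ tends to zero faster than any power of $1/\log n$. For each vector $\mathbf s=(s_1,\dots,s_d)$ of positive integers with sum $\ell$, let
$$
\mathcal R_{\mathbf s}=[x_1,x_1+\rho^{s_1}]\times\dots\times[x_d,x_d+\rho^{s_d}].
$$
These boxes have volume $\rho^\ell=v$ and, for large $n$, all lie in the unit cube. Their number is
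$$
N=\binom{\ell-1}{d-1}\sim\frac{(\log n)^{\theta(d-1)}}{(d-1)!}.
$$

By Lemma 2.1, the probability that some $\mathcal R_{\mathbf s}$ contains no observation is at most
$$
Ne^{-cnv}=Nn^{-c}\to0.
$$
If $\mathbf s\ne\mathbf s'$, then $\sum_j\max(s_j,s_j')\ge\ell+1$, so every $\mathbf y\in\mathcal R_{\mathbf s}\cap\mathcal R_{\mathbf s'}$ satisfies $\Pi(\mathbf y-\mathbf x)\le\rho v$. Also, $\rho\ge v\ge1/n$ for $n\ge3$. By Lemma 2.2, the probability that some observation lies in two of the boxes is therefore at most
$$
n\,\mathbb P\big(\Pi(\mathbf X-\mathbf x)\le\rho v\big)\le C\rho\,(\log n)\log^d(2+n^2)\to0.
$$

In an occupied box $\mathcal R_{\mathbf s}$, the observation closest to $\mathbf x$ in Euclidean distance is almost surely a LNN, because any other point of the box it spans with $\mathbf x$ lies in $\mathcal R_{\mathbf s}$ and is closer still. Hence $L_n(\mathbf x)\ge N$ with probability tending to one, and $N\ge(\log n)^b$ for large $n$. ■

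The next proof starts from the integral formula for the expected number of LNN and passes to marginal distributions. Both steps appear in the proof of [3, Theorem 2.2], which concerns almost everywhere continuous densities. Lemma 2.2 makes them effective for every density.

**Proof of Theorem 2.2** Put $\Pi_j(\mathbf z)=\prod_{i\ne j}|z_i|$. Apply Lemma 2.2, with $m=d-1$, to each of the $d$ vectors obtained by deleting one coordinate of $\mathbf X$. For $\mu$-almost all $\mathbf x$, this gives $C<\infty$ such that
$$
\mathbb P\big(\Pi_j(\mathbf X-\mathbf x)\le t\big)\le C\,t\log^a(2+1/t),\qquad t>0,\quad 1\le j\le d.
$$
Fix such an $\mathbf x$ at which Lemma 2.1 also holds. If $\mathbf y\in[0,1]^d$ and $|y_j-x_j|>\varepsilon$, then $\mu(\mathcal R(\mathbf x,\mathbf y))\ge c\varepsilon\,\Pi_j(\mathbf y-\mathbf x)$. So, for $n\ge2$ and $\tau=c\varepsilon(n-1)$,
$$
\begin{aligned}
\mathbb EF_{n,\varepsilon}(\mathbf x)
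&=n\int_{\|\mathbf y-\mathbf x\|_\infty>\varepsilon}\big(1-\mu(\mathcal R(\mathbf x,\mathbf y))\big)^{n-1}\mu(d\mathbf y)\\
&\le n\sum_{j=1}^d\mathbb E\,e^{-\tau\Pi_j(\mathbf X-\mathbf x)}\\
&\le n\sum_{j=1}^d\sum_{k\ge1}e^{1-k}\,\mathbb P\big(\Pi_j(\mathbf X-\mathbf x)\le k/\tau\big)\\
&\le\frac{dCn}{\tau}\log^a(2+\tau)\sum_{k\ge1}ke^{1-k}.
\end{aligned}
$$
The last expression is $\mathcal O((\log n)^a)$. ■

**Remark** Inequality (11) and Lemma 5.5 of [3] together assert that the number of distant LNN in an orthant is bounded in probability. (We refer to the version of September 16, 2008, and have not compared it with the journal text.) To see that this fails for $d\ge3$, take $\mathbf X$ uniform on $(0,1)^d$ and $0<\varepsilon<1-x_d$. Among the observations exceeding $\mathbf x$ in every coordinate, keep those that are minimal with respect to the first $d-1$ coordinates. They are LNN of $\mathbf x$, and their number tends to infinity in probability because $d-1\ge2$ (see [1]). Their last coordinates are independent and uniform on $(x_d,1)$, so the number of those with last coordinate above $x_d+\varepsilon$ also tends to infinity in probability. The regions used in (11) miss the distant points that are close to $\mathbf x$ in two or more coordinates.

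## 3 Consistency of the LNN regression estimate

We can now prove the theorem of Biau and Devroye [3, Theorem 3.1], under its original hypotheses.

**Theorem 3.1 (Pointwise $L_p$-consistency)** *Let $\mathbf X$ have a density, let $Y$ be bounded, and let $r$ be continuous outside a $\lambda$-null set. At $\mu$-almost every $\mathbf x\in\mathbb R^d$ we have, for every $p\ge1$,*
$$
\mathbb E|r_n(\mathbf x)-r(\mathbf x)|^p\to0\quad\text{as }n\to\infty.
$$

Integrating in $\mathbf x$ and using dominated convergence, we also recover [3, Theorem 3.2].

**Corollary 3.1 (Global $L_p$-consistency)** *Under the same hypotheses, $\mathbb E|r_n(\mathbf X)-r(\mathbf X)|^p\to0$ for every $p\ge1$.*

**Proof of Theorem 3.1** We split the error into noise and bias, as in Stone [13] and in [3]. Let $|Y|\le\gamma$, and take $a=d-5/3$ and $b=d-4/3$. For $\mu$-almost all $\mathbf x$, Theorems 2.1 and 2.2 hold with these exponents, $r$ is continuous at $\mathbf x$, and $|r(\mathbf x)|\le\gamma$. Fix such an $\mathbf x$, and put
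$$
\delta_n=\mathbb P\big(L_n(\mathbf x)<(\log n)^b\big),\qquad
\bar r_n(\mathbf x)=\frac1{L_n(\mathbf x)}\sum_{i=1}^nr(\mathbf X_i)\mathbf 1_{[\mathbf X_i\in\mathcal L_n(\mathbf x)]}.
$$
Given $\mathbf X_1,\dots,\mathbf X_n$, the variables $Y_i-r(\mathbf X_i)$ are independent and centred, with variances at most $\gamma^2$. Hence
$$
\mathbb E|r_n(\mathbf x)-\bar r_n(\mathbf x)|^2\le\gamma^2\,\mathbb E\Big[\frac1{L_n(\mathbf x)}\Big]\le\gamma^2\big(\delta_n+(\log n)^{-b}\big)\to0.
$$
Next, let $\omega(\varepsilon)=\sup\{|r(\mathbf y)-r(\mathbf x)|:\|\mathbf y-\mathbf x\|_\infty\le\varepsilon\}$. Since $F_{n,\varepsilon}(\mathbf x)\le L_n(\mathbf x)$,
$$
\mathbb E|\bar r_n(\mathbf x)-r(\mathbf x)|
\le\omega(\varepsilon)+2\gamma\,\mathbb E\Big[\frac{F_{n,\varepsilon}(\mathbf x)}{L_n(\mathbf x)}\Big]
\le\omega(\varepsilon)+2\gamma\Big(\delta_n+\frac{\mathbb EF_{n,\varepsilon}(\mathbf x)}{(\log n)^b}\Big).
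$$
The right-hand side tends to $\omega(\varepsilon)$ because $a<b$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. This proves the case $p=1$. The other cases follow, since $|r_n(\mathbf x)-r(\mathbf x)|\le2\gamma$ almost surely. ■

## 4 Proofs of the technical lemmas

We use two facts about an integrable function $\varphi\ge0$ on $\mathbb R$ (Rudin [8, Theorems 7.11 and 7.4]).

- *Lebesgue's differentiation theorem.* For almost all $u$, we have $(t-u)^{-1}\int_u^t\varphi\to\varphi(u)$ as $t\to u$.
- *The Hardy–Littlewood inequality.* For $\alpha>0$, the maximal function $\varphi^*(u)=\sup_{h>0}(2h)^{-1}\int_{u-h}^{u+h}\varphi$ exceeds $\alpha$ on a set of measure at most $(3/\alpha)\int\varphi$.

Lemma 2.1 is a weak form of the strong density theorem of Saks [9]. We prove it directly, one coordinate at a time as in Jessen et al. [6], using a variant of the minimal operator studied by Cruz-Uribe et al. [4].

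**Proof of Lemma 2.1** For a Borel function $g:[0,1]^d\to[0,1]$, define
$$
T_jg(\mathbf x)=\inf_{t\in[0,1],\ t\ne x_j}\ \frac1{t-x_j}\int_{x_j}^tg(x_1,\dots,x_{j-1},u,x_{j+1},\dots,x_d)\,du.
$$
The average on the right is continuous in $t\ne x_j$. Rational $t$ therefore suffice, and $T_jg$ is again a Borel function with values in $[0,1]$. By the differentiation theorem and Fubini's theorem, for $\lambda$-almost all $\mathbf x$ the average tends to $g(\mathbf x)$ as $t\to x_j$. If moreover $g(\mathbf x)>0$, the average extends to a continuous, strictly positive function of $t\in[0,1]$. Thus $T_jg>0$ almost everywhere on $\{g>0\}$.

Let $g_0=\min(f,1)$ and $g_j=T_jg_{j-1}$ for $1\le j\le d$. Then $c=g_d(\mathbf x)$ is positive for $\mu$-almost all $\mathbf x$. If $I_j$ is the interval between $x_j$ and $y_j$, the definition of $T_j$ gives, for all $z_{j+1},\dots,z_d$,
$$
\int_{I_j}g_{j-1}(x_1,\dots,x_{j-1},z_j,\dots,z_d)\,dz_j\ge|y_j-x_j|\,g_j(x_1,\dots,x_j,z_{j+1},\dots,z_d).
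$$
Using this for $j=1,\dots,d$ in turn, we get
$$
\mu(\mathcal R(\mathbf x,\mathbf y))\ge\int_{I_1\times\dots\times I_d}g_0\,d\lambda\ge c\,\Pi(\mathbf y-\mathbf x).\qquad ■
$$

The inequality of Lemma 2.1 cannot be reversed, since the averages of a density over small boxes containing $\mathbf x$ may be unbounded at almost every $\mathbf x$ (Saks [10]). For Lemma 2.2 we therefore control a weighted sum of maximal functions, one for each cross-section of a box. Summing weak type estimates is a classical device (see Stein and Weiss [12]). Here Kolmogorov's trick of taking a power $q<1$ is enough.

**Proof of Lemma 2.2** In this proof, $\lambda$ is the Lebesgue measure on $\mathbb R^m$. Let $\mathbf s$ range over $\{0,1,2,\dots\}^{m-1}$, and put $|\mathbf s|=\max_js_j$. (If $m=1$, there is a single, empty, index, with $|\mathbf s|=0$.) Define
$$
\mathcal B_{\mathbf s,h}=\prod_{j<m}[-2^{-s_j},2^{-s_j}]\times[-h,h],\qquad
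M_{\mathbf s}(\mathbf x)=\sup_{h>0}\frac{\mathbb P(\mathbf Z-\mathbf x\in\mathcal B_{\mathbf s,h})}{\lambda(\mathcal B_{\mathbf s,h})}.
$$
Averaging the density of $\mathbf Z$ in its first $m-1$ variables, over windows of half-widths $2^{-s_j}$, gives another probability density on $\mathbb R^m$. Its maximal function in the last variable is $M_{\mathbf s}$. By the Hardy–Littlewood inequality and Fubini's theorem, $\lambda(M_{\mathbf s}>\alpha)\le3/\alpha$.

Choose $q\in(0,1)$ with $aq>m-1$. For every $\mathbf s$,
$$
\int_{[0,1]^m}M_{\mathbf s}^q\,d\lambda\le1+\int_1^\infty3u^{-1/q}\,du=:K<\infty.
$$
Set $S=\sum_{\mathbf s}(1+|\mathbf s|)^{-a}M_{\mathbf s}$. As $u\mapsto u^q$ is subadditive,
$$
\int_{[0,1]^m}S^q\,d\lambda\le K\sum_{\mathbf s}(1+|\mathbf s|)^{-aq}<\infty.
$$
Hence $S(\mathbf x)<\infty$ for almost all $\mathbf x\in[0,1]^m$. Fix such an $\mathbf x$.

Given $t>0$, let $k=\lceil\log_2(2+1/t)\rceil$, so that $2^{-k}\le t$. Let $\mathcal B_{\mathbf s}$ be the box $\mathcal B_{\mathbf s,h}$ with $h$ chosen to make its volume $4^mt$. We claim that the boxes $\mathcal B_{\mathbf s}$ with $|\mathbf s|\le k$ cover $\{\mathbf z\in[-1,1]^m:\Pi(\mathbf z)\le t\}$.

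Indeed, for such a $\mathbf z$ and each $j<m$, take the largest $s_j\in\{0,\dots,k\}$ with $|z_j|\le2^{-s_j}$. The box $\mathcal B_{\mathbf s,|z_m|}$ contains $\mathbf z$. If some $s_j$ equals $k$, its volume is at most $2^m2^{-k}$. Otherwise $2^{-s_j}<2|z_j|$ for all $j<m$, and its volume is at most $2^{2m-1}\Pi(\mathbf z)$. In both cases the volume is at most $4^mt$, so $\mathbf z\in\mathcal B_{\mathbf s}$.

It follows that
$$
\mathbb P\big(\Pi(\mathbf Z-\mathbf x)\le t\big)\le4^mt\sum_{|\mathbf s|\le k}M_{\mathbf s}(\mathbf x)\le4^mt\,(1+k)^aS(\mathbf x).
$$
Since $1+k\le3\log_2(2+1/t)$, the lemma is proved. ■
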